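\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\Lb}{\Lambda_{\rm blk}}
\newcommand{\Ls}{\Lambda_{\rm swap}}
\newcommand{\Li}{\Lambda_{\rm iso}}

\begin{document}
\title{Sharp Thresholds for Planted Clustering and Submatrix Localization\\ with Arbitrarily Many Clusters and Isolated Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Xu located the minimax limits of exact recovery in planted clustering and submatrix localization up to constant factors. We determine both limits with their constants. The number of clusters, the number of isolated nodes, the edge densities and the shape of the submatrices are arbitrary, and the cluster size may diverge arbitrarily slowly. For each model we give an explicit quantity $\Lambda$ such that, with probability tending to one, the maximum likelihood estimator succeeds if $\Lambda\ge1+\eps$ and every estimator fails if $\Lambda\le1-\eps$.

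The threshold is set by three barriers. One of them couples the number of clusters to the number of isolated nodes, an effect absent from both the single-cluster model and the stochastic block model. Because of it, a vanishing fraction of isolated nodes can nearly double the signal-to-noise ratio needed for recovery.
\end{abstract}

\section{Introduction}
This paper concerns two models of hidden structure, in the form studied by Chen and Xu~\cite{CX}.
\begin{itemize}
\item \textbf{Planted Clustering:} A graph on $n$ nodes hides $r$ disjoint clusters of size $K$. The other $m=n-rK$ nodes are called isolated. Edges appear independently, with probability $p$ inside a cluster and $q$ elsewhere.
\item \textbf{Submatrix Localization:} An $n_L\times n_R$ standard Gaussian matrix has its mean raised by $\mu$ on $r$ submatrices of size $K_L\times K_R$, no two of which share a row or a column.
\end{itemize}
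The task is to recover the structure without error. Write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence. For planted clustering, Chen and Xu proved that the Maximum Likelihood Estimator (MLE) succeeds if $KD(q\|p)\ge c\log(rK)$ and $KD(p\|q)\ge c\log n$ for a large constant $c$. They also proved that, for $128\le K\le n/2$, the minimax error probability is at least $1/4$ if
\begin{equation}\label{eq:CX}
KD(q\|p)\le\tfrac1{192}\,[\log(rK)\wedge K]\qquad\text{or}\qquad KD(p\|q)\le\tfrac1{192}\log n .
\end{equation}
Their results for submatrix localization have a similar constant-factor gap. Sharp constants have since been found at two ends of the model: a single cluster, and a slowly growing number of clusters that cover all the nodes. We find the sharp threshold for all $r$ and $m$ as soon as the cluster size diverges.

\subsection{Planted Clustering: The Three Barriers}
Let $P$ and $Q$ be the laws of an observation inside and outside the clusters. For $0<\lambda<1$ put
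\begin{equation}\label{eq:div}
C_\lambda=-\log\int (dP)^\lambda(dQ)^{1-\lambda},\qquad I=2C_{1/2},\qquad D=D(P\|Q),\qquad \bar D=D(Q\|P).
\end{equation}
Up to factors $1\pm\eps$, exact recovery is possible if and only if all three conditions below hold.
\begin{itemize}
\item \textbf{The Block Barrier:} $KD>2\log(n/K)$. The observations inside a cluster must carry enough information to specify it.
\item \textbf{The Swap Barrier} (if $r\ge2$): $KI>\log(rK)$. Otherwise nodes of different clusters can trade places.
\item \textbf{The Isolated-Node Barrier} (if $m\ge1$): for some $\lambda\in(0,1)$,
\[
KC_\lambda>\lambda\log K+(1-\lambda)\log m+\max\{\lambda,1-\lambda\}\log r .
\]
Otherwise an isolated node can displace a member of a cluster.
\end{itemize}

\subsection{Submatrix Localization: The Three Barriers}
For a matrix there is one block barrier, while the other two barriers occur once for the rows and once for the columns. For Gaussian noise this gives a closed formula for the critical mean $\mu_*$. As an example, take $n_L=n_R=n$ and $K_L=K_R=K\asymp n^\beta$, with $m\asymp n^\gamma$ isolated rows and columns, where $0<\beta,\gamma<1$. Then
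\[
\frac{K\mu_*^2}{\log n}\to
\begin{cases}
4(1+\gamma), & \gamma\ge2\beta-1,\\
\max\big\{4,\ 2(\sqrt\beta+\sqrt{1-\beta+\gamma})^2\big\}, & \gamma<2\beta-1 .
\end{cases}
\]
Without isolated nodes the limit is $4$.

\subsection{Discussions}
\paragraph*{Many clusters vs.\ one.}
An isolated node can displace a weakly attached node only in a cluster to which it is itself strongly attached. Three counts therefore matter: the $rK$ cluster members, the $rm$ pairs of an isolated node and a cluster, and the $rKm$ possible displacements. For $r=1$ the third count is the product of the first two and plays no role. For large $r$ it does, and this produces the term $\max\{\lambda,1-\lambda\}\log r$.

\paragraph*{Chains of displacements.}
A displaced node may enter another cluster and displace a further node. The main step in the analysis of the MLE is to show that such chains do not move the threshold. A direct union bound loses the constant. We use different exponential weights for the two ends and the interior of a chain.

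\paragraph*{Unbounded likelihood ratios.}
If $K=o(\log n)$, recovery requires unbounded likelihood ratios, and $D$, $\bar D$ and $I$ need not have the same order. We make no regularity assumption on $p$ and $q$. We rely instead on a scaling property that Bernoulli rate functions satisfy uniformly (Lemma~\ref{lem:scale}).

\subsection{Related Work}
\paragraph*{One cluster or submatrix}
Butucea, Ingster and Suslina~\cite{BIS} found the sharp threshold for one Gaussian submatrix. Hajek, Wu and Xu~\cite{HWX} found it for one hidden community, under a regularity assumption satisfied by Gaussian laws and by bounded log-likelihood ratios.

\paragraph*{Planted partition}
For $m=0$, sharp thresholds were obtained for two clusters in~\cite{ABH,MNS} and for a bounded number in~\cite{AS}. The role of the R\'enyi divergence $I$ was identified in~\cite{JL,ZZ}. The rate of Zhang and Zhou~\cite{ZZ} allows $r$ to grow provided $KI/\log r\to\infty$, which at the threshold means $r=n^{o(1)}$. See~\cite{GFL} for a recent treatment of logarithmically many clusters.

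\paragraph*{General planted structures}
Order-wise limits for several submatrices appear in~\cite{CX,CLR,DHB}. Huleihel~\cite{Hul} describes the exact recovery threshold of an arbitrary planted subgraph, for fixed $p$ and $q$, through a density parameter and a universal constant. Approximate recovery of general subgraphs is studied in~\cite{LPRZ}.

\paragraph*{Techniques taken from earlier work}
The split into small and large overlaps, and the expansion of a large overlap into node scores and cross terms, follow~\cite{BIS}. Decomposing an error into cycles and applying the Bhattacharyya bound is standard for planted matchings; see~\cite{DWXY}. In the converse, the use of a sparse set of candidate nodes to gain independence follows~\cite{ABH}, and the block barrier is the usual change-of-measure bound.

\subsection{Paper Organization and Notation}
Sections~\ref{sec:graph} and~\ref{sec:matrix} state the results, and Section~\ref{sec:future} lists what remains open. Section~\ref{sec:proofs} proves the results for both models together. Three technical lemmas are proved in the appendix. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, $a_+=a\vee0$, and $\Phi$ for the standard normal distribution function. Logarithms are natural.

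\section{Main Results for Planted Clustering}\label{sec:graph}
Throughout, $(P,Q)$ is either $(\mathrm{Bern}(p),\mathrm{Bern}(q))$ with $0\le q<p\le1$, or $(\mathcal N(\mu,1),\mathcal N(0,1))$ with $\mu>0$. The case $p<q$ is covered by complementing the observations, which leaves \eqref{eq:div} unchanged.

\begin{definition}[Planted Clustering]
Let $rK\le n$ and $2\le K\le n/2$, and set $m=n-rK$. Let $\Y$ be the set of unordered families of $r$ disjoint $K$-subsets of $\{1,\dots,n\}$. Given $Y^*\in\Y$, we observe independent variables $A_e$ indexed by the unordered pairs of distinct nodes. The law of $A_e$ is $P$ if $e$ lies in a cluster of $Y^*$, and $Q$ otherwise.
\end{definition}

The MLE maximizes over $Y\in\Y$ the sum of $A_e$ over the pairs inside the clusters of $Y$. With $d=K-1$, define
\begin{equation}\label{eq:local}
\Ls=\frac{dI}{\log(rK)},\qquad
\Li=\sup_{0<\lambda<1}\frac{dC_\lambda}{\Gamma_\lambda},\qquad
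\Gamma_\lambda=\lambda\log K+(1-\lambda)\log m+\big(\lambda\vee(1-\lambda)\big)\log r .
\end{equation}
By convention $\Ls=\infty$ if $r=1$, and $\Li=\infty$ if $m=0$. Set
\[
\Lb=\frac{(K-1)D}{2\log(n/K)},\qquad \Lambda=\Lb\wedge\Ls\wedge\Li .
\]
In the theorems below, $K_0$ depends on $\eps$ alone.

\subsection{The Impossible Regime: A Strong Converse}
\begin{theorem}[Impossible]\label{thm:imp}
For every $\eps\in(0,1/2)$ there is $K_0$ such that, if $K\ge K_0$ and $\Lambda\le1-\eps$, then
\[
\inf_{\hat Y}\sup_{Y^*\in\Y}\PP[\hat Y\ne Y^*]\ge1-\eps .
\]
\end{theorem}

\paragraph*{Comparison to previous work}
By \eqref{eq:apriori} below, the hypothesis $\Lambda\le1-\eps$ holds whenever $K\bar D\le(1-\eps)\log(rK)$ or $KD\le(1-\eps)\log(n/2)$. So for $K\ge K_0$ the term $\wedge K$ in \eqref{eq:CX} can be deleted. Chen and Xu had left the improvement of this term open.

\subsection{The Hard Regime: Sharp Optimality of the MLE}
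\begin{theorem}[Hard]\label{thm:mle}
For every $\eps\in(0,1/2)$ there is $K_0$ such that, if $K\ge K_0$ and $\Lambda\ge1+\eps$, then $Y^*$ is the unique maximizer of the MLE objective with probability at least $1-\eps$.
\end{theorem}

For cliques and colorings the threshold takes a simple form.
\begin{corollary}\label{cor:clique}
For $r$ disjoint planted cliques ($p=1$), Theorems~\ref{thm:imp} and~\ref{thm:mle} hold with
\[
\Lambda=\frac{(K-1)\log(1/q)}{\max\{2\log(n/K),\ \log r+\log(K\vee m)\}} .
\]
For planted coloring ($p=0$, $m=0$), the threshold is $(K-1)\log\frac1{1-q}=\max\{2\log r,\log n\}$.
\end{corollary}

\paragraph*{Comparison to previous work}
For $r=1$, the theorems extend the Bernoulli threshold of~\cite{HWX} to all $p$ and $q$. That paper also covers bounded $K$ and other regular laws, which we do not. For $m=0$, the swap barrier is the condition $KI>\log n$ of~\cite{ABH,JL,ZZ}. The coloring example shows that this condition alone can be insufficient when $r$ is polynomially larger than $\sqrt n$. We know of no earlier sharp threshold with isolated nodes and growing $r$.

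\section{Main Results for Submatrix Localization}\label{sec:matrix}
\begin{definition}[Submatrix Localization]
For $s\in\{L,R\}$ let $rK_s\le n_s$ and $2\le K_s\le n_s/2$, and set $m_s=n_s-rK_s$. Let $\Y$ be the set of unordered families of $r$ submatrices of size $K_L\times K_R$ of an $n_L\times n_R$ array, with disjoint row sets and disjoint column sets. Given $Y^*\in\Y$, the entries $A_e$ are independent, with law $P$ inside the submatrices of $Y^*$ and $Q$ elsewhere.
\end{definition}

The MLE maximizes the sum of the entries inside the submatrices. Let $d_L=K_R$ and $d_R=K_L$. Define $\Ls^s$ and $\Li^s$ by \eqref{eq:local} with $(K,m,d)=(K_s,m_s,d_s)$, and set
\[
\Lb=\frac{K_LK_RD}{K_L\log(n_L/K_L)+K_R\log(n_R/K_R)},\qquad
\Lambda=\Lb\wedge\min_{s}\big(\Ls^s\wedge\Li^s\big).
\]

\begin{theorem}[Impossible and Hard]\label{thm:bi}
With this $\Lambda$, Theorems~\ref{thm:imp} and~\ref{thm:mle} hold for submatrix localization, with $K\ge K_0$ replaced by $K_L\wedge K_R\ge K_0$.
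\end{theorem}

The theorem includes Bernoulli entries, and hence disjoint planted bicliques. In the Gaussian case the supremum over $\lambda$ can be evaluated.

\begin{corollary}\label{cor:gauss}
For Gaussian entries $\Lambda=\mu^2/\mu_*^2$, where
\[
\mu_*^2=\max\left\{\frac{2\log(n_L/K_L)}{K_R}+\frac{2\log(n_R/K_R)}{K_L},\ \
\max_s\frac{4\log(rK_s)}{d_s}\mathbf 1_{\{r\ge2\}},\ \
\max_s\frac{2\Psi(K_s,m_s)}{d_s}\right\},
\]
$\Psi(K,0)=0$, and for $m\ge1$
\[
\Psi(K,m)=\begin{cases}
\big(\sqrt{\log K}+\sqrt{\log(rm)}\big)^2, & m\le K/r,\\
2\log(rKm), & K/r\le m\le rK,\\
\big(\sqrt{\log(rK)}+\sqrt{\log m}\big)^2, & m\ge rK .
\end{cases}
\]
\end{corollary}

\paragraph*{Comparison to previous work}
For $r=1$ this is the critical value of~\cite{BIS}. The middle range of $\Psi$ then shrinks to a point, and the outer two formulas agree. For growing $r$, the bounds in~\cite{CX,CLR,DHB} do not identify the constant.

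\section{Discussion and Future Work}\label{sec:future}
Our results give the boundary of the impossible regime to first order. They do not give the sharp threshold for fixed $K$, the behavior inside the window $\Lambda=1+o(1)$, or a rate for the error probability. They are also purely statistical: the MLE is an exhaustive search, and we make no claim about polynomial-time algorithms.

\section{Proofs}\label{sec:proofs}
\subsection{Common Setup}
A graph has one \emph{side} $s$, and a matrix has two, its rows and its columns. A \emph{pair} is the index of an observation. A \emph{block} is a set of nodes with $K_s$ nodes on each side $s$, and $B_1^*,\dots,B_r^*$ are the true blocks. Let $E(S)$ be the set of pairs inside $S$, and $E(S,T)$ the set of pairs between disjoint sets $S$ and $T$. A pair is \emph{true} if it lies in some $E(B_c^*)$, and \emph{null} otherwise. A block has $w$ pairs, and each of its nodes on side $s$ lies in $d_s$ of them. Thus $w\le K_sd_s\le2w$. Put
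\[
N_s=\log(rK_s),\qquad M_s=\log(m_s\vee1),\qquad h=\sum_sK_s\log(n_s/K_s).
\]
In both models $\Lb=wD/h$. We drop $s$ when a single side is under discussion.

\paragraph*{Reductions.}
Node permutations act transitively on $\Y$. The MLE with uniform tie-breaking therefore has constant risk. It is Bayes for the uniform prior, so it is minimax. The probability that $Y^*$ is not the unique maximizer is at most twice this risk.

We may assume $0<q<p<1$ in the Bernoulli case. Indeed, flip each observation with probability $t$ and let $t\downarrow0$. The quantities \eqref{eq:div} of the flipped model are at most the original ones, by data processing, and converge to them. Hence $\Lambda$ converges as well. The probabilities in the theorems are continuous in $(p,q)$, so the boundary case follows from the interior case with $\eps/2$.

Finally, fix $\eps$ and a sequence of instances with $\min_sK_s\to\infty$. It suffices to show that along some subsequence the minimax risk tends to $1$ if $\Lambda\le1-\eps$, and to $0$ if $\Lambda\ge1+\eps$. We pass to subsequences freely. All asymptotic notation refers to the sequence, and ``w.h.p.'' means with probability tending to one.

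\paragraph*{Rate functions.}
Let $Z_e=(A_e-q)/(p-q)$ or $Z_e=A_e/\mu$, so that $Z_e$ has mean $1$ on true pairs and $0$ on null pairs. The log-likelihood ratio is
\[
X_e=\log\frac{dP}{dQ}(A_e)=JZ_e-\bar D,\qquad J=D+\bar D .
\]
For a set $F$ of pairs, $Z(F)$ and $X(F)$ denote the sums over $F$. For a block or for $Y\in\Y$, they denote the sums over the pairs inside the block or blocks.

Let $P_\theta$ be $\mathrm{Bern}(q+\theta(p-q))$ or $\mathcal N(\theta\mu,1)$, and define
\[
f(x)=D(P_{1-x}\|P),\qquad g(y)=D(P_y\|Q),
\]
with value $\infty$ if the Bernoulli parameter leaves $[0,1]$. These functions are convex and vanish at $0$, with $f(1)=\bar D$ and $g(1)=D$. For $x,y\ge0$, Chernoff's bound gives $\PP[Z(F)\le(1-x)|F|]\le e^{-|F|f(x)}$ if $F$ consists of true pairs, and $\PP[Z(F)\ge y|F|]\le e^{-|F|g(y)}$ if $F$ consists of null pairs. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:scale}
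There is a universal function $\varphi$ on $(0,1]$, with $\varphi(\rho)\ge\rho^2/2$ and $\varphi(\rho)\to1$ as $\rho\to1$, such that $f(\rho x)\ge\varphi(\rho)f(x)$ and $g(\rho x)\ge\varphi(\rho)g(x)$ whenever the right side is finite. Moreover $f(-x)\ge f(x)/3$ for $0\le x\le1$.
\end{lemma}

\begin{lemma}\label{lem:small}
(a) $\Var Z_e\le4/(I\wedge1)$, and in the Bernoulli case $p-q\ge(I\wedge1)/4$.

(b) For all $\eta,c_0>0$ there is $\delta_0>0$, depending only on $\eta$ and $c_0$, such that for every $W>0$ and every fixed set $F$ of at most $\delta_0W$ pairs, $\PP[|Z(F)|\ge\eta W]\le2e^{-c_0IW}$.
\end{lemma}

The law proportional to $(dP)^\lambda(dQ)^{1-\lambda}$ is $P_{\theta_\lambda}$, where $\theta_\lambda$ increases continuously from $\theta_0=0$ to $\theta_1=1$. Expanding the divergences gives
\begin{equation}\label{eq:var}
\lambda f(1-\theta)+(1-\lambda)g(\theta)=C_\lambda+D(P_\theta\|P_{\theta_\lambda}).
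\end{equation}
We also have
\begin{equation}\label{eq:compare}
\lambda(1-\lambda)I\le C_\lambda\le\lambda\bar D\wedge(1-\lambda)D,\qquad \tfrac18(D\wedge\bar D)\le I\le D\wedge\bar D .
\end{equation}
The first inequality follows from the concavity of $C_\lambda$ in $\lambda$. The upper bounds follow from \eqref{eq:var} at $\theta=0$ and $\theta=1$. The lower bound on $I$ follows from $I=f(1-\theta_{1/2})+g(\theta_{1/2})\ge f(\frac12)\wedge g(\frac12)$ and Lemma~\ref{lem:scale}.

On every side,
\begin{equation}\label{eq:apriori}
d\bar D\ge\Lambda N,\qquad dD\ge\Lambda\,[N\vee(M+\log r)]\ge\Lambda\log(n/2),\qquad dI\ge\Lambda N/8 .
\end{equation}
To see this, note that if $r\ge2$ then $dD$ and $d\bar D$ are at least $dI\ge\Lambda N$. If $m\ge1$, then $\Gamma_\lambda\ge\lambda N\vee(1-\lambda)(M+\log r)$, so \eqref{eq:compare} gives $d\bar D\ge\Lambda N$ and $dD\ge\Lambda(M+\log r)$. These facts cover all cases, since $m=0$ forces $r\ge2$ and $r=1$ forces $m\ge K$. The bound on $dI$ then follows from \eqref{eq:compare}.

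\subsection{Proof of Theorem~\ref{thm:imp} and the Converse in Theorem~\ref{thm:bi}}
We may assume $\Lambda=1-\eps$. Indeed, move $(p,q)$ along the segment towards $(1,0)$, or increase $\mu$. Then $\Lambda$ varies continuously and tends to infinity. The original observations can be simulated from the new ones by entrywise randomization, so the minimax risk does not increase. By \eqref{eq:apriori} and Lemma~\ref{lem:small}(a) we now have, on every side,
\begin{equation}\label{eq:large}
d(I\wedge1)\to\infty,\qquad\text{and}\qquad d(p-q)\to\infty\ \text{ in the Bernoulli case.}
\end{equation}
We may also assume that the same term attains the minimum in $\Lambda$ along the sequence. Let $Y^*$ be uniform on $\Y$.

\subsubsection{The block barrier}
Suppose $wD=(1-\eps)h$. Using $n!/m!\ge(n/e)^{rK}$ and $K!\le eK(K/e)^K$, we get
\[
\log|\Y|=\log\Big(\frac1{r!}\prod_s\frac{n_s!}{m_s!\,(K_s!)^r}\Big)\ge r\Big(h-\log r-\sum_s\log(eK_s)\Big)=(1-o(1))rh,
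\]
where the last step uses $n_s/K_s\ge r\vee2$. The density of the data under $Y$, relative to the law in which all pairs are null, is $e^{X(Y)}$. Hence for every estimator and every $x$,
\[
\PP[\hat Y=Y^*]\le\PP[X(Y^*)>x]+e^x/|\Y| .
\]
Take $x=(1-\eps/2)rh$, so that the second term vanishes. The variable $X(Y^*)$ is a sum of $rw$ independent terms and has mean $(1-\eps)rh$. In the Gaussian case each term has variance $2D$.

In the Bernoulli case, let $H=(\sqrt p-\sqrt q)^2+(\sqrt{1-q}-\sqrt{1-p})^2$, so that $H\le-2\log(1-H/2)=I\le D$. The inequality $t\log^2t\le4(1-\sqrt t)^2$ for $0<t\le1$ gives $(1-p)\log^2\frac{1-p}{1-q}\le4H$. Also $p\log\frac pq\le D+p-q$ and $(p-q)^2/p\le4H$. So each term has second moment at most $12D+2D^2/p$.

Chebyshev's inequality now bounds $\PP[X(Y^*)>x]$ by $O(1/h)$ in the Gaussian case and by $O(1/h+1/(wp))$ in the Bernoulli case. Both tend to zero, by \eqref{eq:large}.

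\subsubsection{Exchanges of two nodes}
For the other two barriers we show that
\begin{equation}\label{eq:many}
\#\{Y\in\Y:\ X(Y)\ge X(Y^*)-1\}\to\infty\quad\text{in probability.}
\end{equation}
The posterior mass $\pi(Y^*)$ of the truth then tends to zero in probability. This suffices, because $\PP[\hat Y=Y^*]\le\eta+\PP[\pi(Y^*)>\eta]$ for every $\eta>0$.

Fix $Y^*$ and the side attaining the minimum. In each true block, call $u$ fixed nodes of this side \emph{candidates}, and call all its other nodes \emph{references}. We will take $u=\lceil K/N^2\rceil$ or $u=1$, and in either case ensure that
\begin{equation}\label{eq:u}
(u-1)I\to0 .
\end{equation}
For a candidate or isolated node $j$ of this side, let $\sigma(j,c)$ be the sum of $Z$ over the pairs between $j$ and the references of $B_c^*$. These sums are independent. Each has $k$ terms, where $d-u+1\le k\le d$.

Given a level $\tau$, call a candidate $i\in B_c^*$ \emph{weak} if $\sigma(i,c)\le\tau$. Call $j\notin B_c^*$ \emph{attracted to $c$} if $\sigma(j,c)\ge\tau$. Let $a$ and $b$ be the probabilities of these two events. The following lemma is proved in the appendix.

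\begin{lemma}\label{lem:tail}
Assume \eqref{eq:large}, $k\le d$ and $k/d\to1$. For every sequence of values $\theta\in[0,1]$ one can choose $\tau$ so that
\[
\log(1/a)\le(1+o(1))\,d\,f(1-\theta)+o(N),\qquad \log(1/b)\le(1+o(1))\,d\,g(\theta)+o(N).
\]
If $\theta=1$, one can require in addition that $a\to1$.
\end{lemma}

Replace a weak candidate $i\in B_c^*$ by a node $j$ attracted to $c$. This changes $X(B_c^*)$ by $J(\sigma(j,c)-\sigma(i,c))\ge0$ plus a remainder. In a matrix the remainder is zero. In a graph it is the difference of two sums of $u-1$ log-likelihood ratios, over the pairs joining $j$ and $i$ to the other candidates of $B_c^*$. These sums are independent of all the $\sigma$'s. Each such sum $V$ tends to zero in probability, since
\[
\EE(1-e^{\pm V/2})^2=2\big(1-e^{-(u-1)I/2}\big)\to0,
\]
with sign $+$ for null pairs and $-$ for true pairs.

Call an exchange of two nodes \emph{good} if, in each block it affects, it replaces a weak candidate by an attracted node. Given the $\sigma$'s, each good exchange produces a $Y$ with $X(Y)\ge X(Y^*)-1$ with probability $1-o(1)$, uniformly. By Markov's inequality, w.h.p.\ at least half of them do. So \eqref{eq:many} follows once the number of good exchanges tends to infinity in probability.

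\subsubsection{The swap barrier}\label{sec:swap}
We need only $r\ge2$ and $dI\le(1-\eps/2)N$. Take $u=\lceil K/N^2\rceil$, so that \eqref{eq:u} holds and $\log(ru)=N-o(N)$. Lemma~\ref{lem:tail} with $\theta=\theta_{1/2}$ gives $\log(1/(ab))\le(1-\eps/2+o(1))N$. Hence $\nu uab\to\infty$, where $\nu=\lfloor r/2\rfloor$.

Let $T$ count the good exchanges between a candidate of the first $\nu$ blocks and a candidate of the next $\nu$ blocks. Then $\EE T=(\nu uab)^2$. Exchanges with no common node are independent. Two exchanges with one common node are both good with probability $a^3b^3$ if their other nodes lie in the same block, and $a^3b^4$ otherwise. Therefore
\[
\frac{\Var T}{(\EE T)^2}\le\frac1{(\nu uab)^2}+\frac2{\nu^2uab}+\frac2{\nu ua}\to0,
\]
and $T\to\infty$ in probability.

\subsubsection{The isolated-node barrier}
Suppose $m\ge1$ and $dC_\lambda\le(1-\eps)\Gamma_\lambda$ for all $\lambda$. At $\lambda=1/2$ this reads $dI\le(1-\eps)(N+M)$. If $M<\eps N/2$, then $r\ge2$ and Section~\ref{sec:swap} applies. So assume $M\ge\eps N/2$.

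Put $\alpha(\lambda)=d\,f(1-\theta_\lambda)$ and $\beta(\lambda)=d\,g(\theta_\lambda)$. These are continuous, $\alpha(1)=\beta(0)=0$, and $\lambda\alpha+(1-\lambda)\beta=dC_\lambda$ by \eqref{eq:var}. We claim that for some $\lambda$,
\begin{equation}\label{eq:three}
\alpha\le(1-\eps)N,\qquad \beta\le(1-\eps)(M+\log r),\qquad \alpha+\beta\le(1-\eps)(N+M).
\end{equation}
The third inequality holds at $\lambda=1/2$. If the first fails there, choose $\lambda\in(1/2,1)$ at which it is an equality. Then $\Gamma_\lambda=\lambda N+(1-\lambda)M$, so $\beta\le(1-\eps)M$, and \eqref{eq:three} holds. If the second fails at $1/2$, choose $\lambda\in(0,1/2)$ at which it is an equality. Then $\Gamma_\lambda=\lambda\log K+(1-\lambda)(M+\log r)$, so $\alpha\le(1-\eps)\log K$, and again \eqref{eq:three} holds.

Let $T$ count the good exchanges of a candidate with an isolated node. It is a sum of $r$ independent products of independent $\mathrm{Bin}(u,a)$ and $\mathrm{Bin}(m,b)$ variables. Thus
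\begin{equation}\label{eq:T}
\EE T=rumab,\qquad \frac{\Var T}{(\EE T)^2}\le\frac{1-a}{rua}+\frac1{rmb}+\frac1{rumab}.
\end{equation}

\emph{Case 1: $dI\le N^{3/2}$.} Take $u=\lceil K/N^2\rceil$, which satisfies \eqref{eq:u}, and apply Lemma~\ref{lem:tail} with $\theta=\theta_\lambda$. Since $M\ge\eps N/2$, the three inequalities \eqref{eq:three} show that $rua$, $rmb$ and $rumab$ all tend to infinity.

\emph{Case 2: $dI>N^{3/2}$.} By Lemma~\ref{lem:scale}, $N\ge\alpha\ge(1-\theta_\lambda)^2dI/2$, so $\theta_\lambda\to1$. The same lemma gives $dD\le\beta/\varphi(\theta_\lambda)\le(1-\eps+o(1))(M+\log r)$. Take $u=1$ and apply Lemma~\ref{lem:tail} with $\theta=1$. Then $a\to1$ and $rmb\to\infty$.

In both cases \eqref{eq:T} shows that $T\to\infty$ in probability. This proves the converse. \qed

\subsection{Proof of Theorem~\ref{thm:mle} and the Achievability in Theorem~\ref{thm:bi}}
Assume $\Lambda\ge1+\eps$. A block $B$ is \emph{$\delta$-close} to $B_c^*$ if $B\setminus B_c^*$ has at most $\delta K_s$ nodes on each side $s$. A family $Y\in\Y$ is \emph{$\delta$-close} if its blocks can be indexed so that $B_c$ is $\delta$-close to $B_c^*$ for every $c$.

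\begin{proposition}\label{prop:far}
For every $\delta\in(0,1/4)$ there is $\gamma>0$ such that w.h.p.\ every true block has $Z(B_c^*)\ge(1-\gamma)w$, and every block with $Z(B)\ge(1-\gamma)w$ is $\delta$-close to a true block.
\end{proposition}

\begin{proposition}\label{prop:near}
Along a subsequence, there is $\delta\in(0,1/4)$ such that w.h.p.\ every $\delta$-close $Y\ne Y^*$ has $Z(Y)<Z(Y^*)$.
\end{proposition}

Take $\delta$ from Proposition~\ref{prop:near} and then $\gamma$ from Proposition~\ref{prop:far}. Consider the estimator that maximizes $Z(Y)$ among the families whose blocks all satisfy $Z(B)\ge(1-\gamma)w$. Two disjoint blocks cannot be $\delta$-close to the same true block. So w.h.p.\ $Y^*$ is feasible, every feasible family is $\delta$-close, and the estimator returns $Y^*$. The minimax risk therefore tends to zero. It remains to prove the propositions.

\subsubsection{Proof of Proposition~\ref{prop:far}}
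Fix $\rho<1$ with $\varphi(\rho)(1+\eps)>1$, and let $\gamma=(1-\rho)\delta/4$. By \eqref{eq:apriori}, $wI\ge K_sN_s/16$ on each side. Hence
\begin{equation}\label{eq:negl}
\log(r+1)+\sum_sK_s=o(wI)=o(wD).
\end{equation}
The first assertion fails with probability at most $re^{-wf(\gamma)}\le re^{-\gamma^2wI/2}\to0$.

For a block $B$, let $\omega w$ be its number of true pairs. Let $a_{cs}K_s$ be the number of nodes of $B\cap B_c^*$ on side $s$. Write $s'$ for the opposite side in a matrix, and put $s'=s$ in a graph. Then for each $s$,
\[
\omega\le\sum_ca_{cs}a_{cs'}\le\max_ca_{cs}.
\]
If $\omega>1-\delta$, each side has an index $c$ with $a_{cs}>1-\delta$. In a matrix the two indices coincide, since otherwise $\omega<2\delta$. So $B$ is then $\delta$-close to a true block. We must show that w.h.p.\ all blocks with $\omega\le1-\delta$ have $Z(B)<(1-\gamma)w$.

\emph{Null pairs.} Side $s$ of a block with a given $\omega$ is specified by an index $c$, a set of $\lceil\omega K_s\rceil$ nodes of $B_c^*$, and $l\le(1-\omega)K_s$ further nodes. Since $\binom nl\le(n/K)^le^K$, \eqref{eq:negl} shows that there are at most $\exp\{(1-\omega)h+o(wD)\}$ such blocks. For each of them, the sum of $Z$ over its null pairs exceeds $\rho(1-\omega)w$ with probability at most $\exp\{-(1-\omega)\varphi(\rho)wD\}$. We have $h\le wD/(1+\eps)$, and $\omega$ takes at most $w+1=e^{o(wD)}$ values. So w.h.p.\ this happens for no block with $\omega\le1-\delta$.

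\emph{True pairs.} Fix a small $\xi>0$. Call $c$ \emph{light} if $a_{cs}\le\xi$ on every side, and \emph{heavy} otherwise. The true pairs of $B$ in light blocks number at most $\xi w$. They are determined by the non-isolated nodes of $B$, for which there are at most $\prod_s(rK_s+1)^{K_s}=e^{O(wI)}$ choices. By Lemma~\ref{lem:small}(b) with $W=w$, if $\xi$ is small enough then w.h.p.\ their sum is at most $\gamma w$ for every $B$.

There are at most $2/\xi$ heavy indices. By \eqref{eq:negl}, the set $F$ of true pairs of $B$ in heavy blocks has $e^{o(wI)}$ possible values. Since $|F|\le w$, Chernoff's bound and Lemma~\ref{lem:scale} give
\[
\PP[Z(F)\ge|F|+\gamma w]\le e^{-wf(-\gamma)}\le e^{-\gamma^2wI/6}.
\]
So w.h.p.\ $Z(F)\le(\omega+\gamma)w$ for every $B$.

Adding the three bounds, every block with $\omega\le1-\delta$ has $Z(B)\le[\rho(1-\omega)+\omega+2\gamma]w\le(1-2\gamma)w$. \qed

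\subsubsection{Proof of Proposition~\ref{prop:near}}
By \eqref{eq:compare}, along a subsequence one of the following holds:
\[
\text{(A)}\ \ J=O(I);\qquad \text{(B)}\ \ D=O(I),\ \bar D/I\to\infty;\qquad \text{(C)}\ \ \bar D=O(I),\ D/I\to\infty .
\]
For $i\in B_c^*$, and for $j\notin B_c^*$ on the same side $s$ as $i$, define the \emph{scores}
\[
S(i)=Z\big(E(\{i\},B_c^*\setminus\{i\})\big),\qquad S(j,i)=Z\big(E(\{j\},B_c^*\setminus\{i\})\big).
\]
They are sums over $d_s$ true pairs and $d_s$ null pairs, respectively.

Let $B\ne B_c^*$ be $\delta$-close to $B_c^*$. Put $O=B_c^*\setminus B$ and $T=B\setminus B_c^*$. Both have the same number $t_s\le\delta K_s$ of nodes on side $s$. Put $W=\sum_st_sd_s$. Each of $E(O)$, $E(T)$ and $E(T,O)$ has at most $2\delta W$ pairs. Our union bounds over $t=(t_s)\ne0$ use the fact that $\sum_{t\ne0}\prod_s(rK_s)^{-t_s}\to0$.

\paragraph*{Case (C).}
Here we show that $Z(B)<Z(B_c^*)$ for every such $B$. On each side let $\theta_s=M_s/(d_sD)$, which is at most $1/(1+\eps)$ by \eqref{eq:apriori}. We claim that
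\[
d\,f(1-\theta)\ge(1+\eps/2)N .
\]
For $m=0$ this is \eqref{eq:apriori}. Otherwise, convexity gives $d\,g(\theta)\le\theta dD=M$. By \eqref{eq:var}, a suitable $\lambda$ then satisfies
\[
\lambda\,d\,f(1-\theta)+(1-\lambda)M\ge dC_\lambda\ge(1+\eps/2)\big(\lambda N+(1-\lambda)M\big),
\]
which proves the claim. Fix $\rho<1$ with $\varphi(\rho)(1+\eps/2)>1$, and let $\eta=(1-\rho)\eps/(4+4\eps)$. By Chernoff's bound, w.h.p.\ every non-isolated node on side $s$ has
\[
S(i)\ge d_s\big(1-\rho(1-\theta_s)\big)\ge d_s(\theta_s+4\eta).
\]

Split $E(B)\setminus E(B_c^*)$ into its true pairs $F_1$ and its null pairs $F_0$. Note that $F_1\subseteq E(T)$ and $|F_0|\le W$. We have
\[
Z(B_c^*)-Z(B)=\sum_{i\in O}S(i)-Z(E(O))-Z(F_1)-Z(F_0).
\]
Given $t$, each of $E(O)$ and $F_1$ has at most $\prod_s(rK_s+1)^{t_s}$ possible values, and $\sum_st_sN_s\le8IW$. By Lemma~\ref{lem:small}(b), if $\delta$ is small then w.h.p.\ $Z(E(O))$ and $Z(F_1)$ are at most $\eta W$ for all $(c,B)$.

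Given $t$, there are at most $\prod_s(rK_sn_s)^{t_s}$ choices of $(c,B)$, and $\EE e^{X(F_0)}=1$. By Markov's inequality, w.h.p.\ $X(F_0)\le\sum_st_s(\log n_s+2N_s)$ for all $(c,B)$. Now $\log n_s\le M_s+N_s+\log2$, and in Case (C) we have $N_s=o(d_sD)$ and $\bar D=o(D)$. Hence
\[
Z(F_0)=\frac{X(F_0)+|F_0|\bar D}{J}\le\sum_st_sd_s\theta_s+o(W).
\]
It follows that $Z(B_c^*)-Z(B)\ge(2\eta-o(1))W>0$, uniformly in $(c,B)$.

\paragraph*{Cases (A) and (B): reduction to chains.}
Let $Y=\{B_1,\dots,B_r\}$ be $\delta$-close. Label each node by the index of its block, or by $0$ if it is isolated. On each side, form a directed multigraph on $\{0,\dots,r\}$ with an arc from the label under $Y^*$ to the label under $Y$ for every node whose label changes. In-degrees equal out-degrees, so the arcs split into simple directed cycles. We call these \emph{chains}. They are of two kinds.
\begin{itemize}
\item A \emph{closed chain} of length $\ell\ge2$ avoids $0$. It consists of nodes $i_1,\dots,i_\ell$ in distinct true blocks, and $i_{k-1}$ enters the block of $i_k$, where $i_0=i_\ell$. Set $v_k=i_k$.
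\item An \emph{open chain} of length $\ell\ge1$ passes through $0$. It consists of an isolated node $i_0$ and nodes $i_1,\dots,i_\ell$ in distinct true blocks $c_1,\dots,c_\ell$. Node $i_{k-1}$ enters block $c_k$, and $i_\ell$ becomes isolated. Let $v_k$ be the lowest-numbered node of $B_{c_k}^*$ on this side.
\end{itemize}
The \emph{gain} of a chain is $G=\sum_{k=1}^\ell[S(i_{k-1},v_k)-S(i_k)]$. Its $2\ell$ scores involve disjoint sets of pairs, so they are independent. For a closed chain of length two in a graph, this holds because the pair $\{i_1,i_2\}$ is omitted from both incoming scores.

\begin{lemma}\label{lem:chain}
In Cases (A) and (B), along a subsequence, there is $\eta>0$ such that w.h.p.\ every possible chain, of any length $\ell$ and on any side $s$, has $G<-\eta\ell d_s$.
\end{lemma}

We prove the lemma below. For a changed block $B=B_c$ and a node $j=i_{k-1}\in T$, let $v(j)=v_k$ be the node given by the chain of $j$. Then
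\[
Z(B)-Z(B_c^*)=\sum_{j\in T}S(j,v(j))-\sum_{i\in O}S(i)+Z(E(T))+Z(E(O))-Z(E(T,O))+Z(F).
\]
Here $F=\{\{j,v(j)\}:j\in T\}$ in a graph and $F=\emptyset$ in a matrix, so $|F|\le|E(T,O)|\le2\delta W$. Given $t$, there are at most $\prod_sn_s^{3t_s}$ choices of $(O,T,v)$. Since $D=O(I)$, \eqref{eq:apriori} gives $\sum_st_s\log n_s=O(IW)$. By Lemma~\ref{lem:small}(b), if $\delta$ is small then w.h.p.\ the last four terms add up to at most $\eta W$ for all choices.

The sum of $W$ over the blocks equals the sum of $\ell d_s$ over the chains. Therefore, for every $\delta$-close $Y\ne Y^*$,
\[
Z(Y)-Z(Y^*)\le\sum_{\text{chains}}(G+\eta\ell d_s)<0 .
\]
This proves the proposition. \qed

\subsubsection{Proof of Lemma~\ref{lem:chain}}
Fix a side, and call a chain \emph{bad} if $G\ge-\eta\ell d$. The \emph{core} of an open chain is $(i_1,\dots,i_{\ell-1},c_\ell)$. It determines $c_1,\dots,c_\ell$ and $v_1,\dots,v_\ell$. There are at most $r(rK)^{\ell-1}$ cores of length $\ell$.

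\paragraph*{Case (B).}
Fix $\eta\in(0,1/2)$ with $\varphi(1-2\eta)(1+\eps)>1$. We have $d\,f(\eta)\ge\eta^2d\bar D/2$ and $d\bar D/N\to\infty$. So w.h.p.\ $S(i)\ge(1-\eta)d$ for all non-isolated $i$. A bad chain then has $\sum_kS(i_{k-1},v_k)\ge(1-2\eta)\ell d$. For a fixed sum, this has probability at most $\exp\{-\ell\varphi(1-2\eta)dD\}$.

There are at most $(rK)^\ell$ such sums for closed chains. For open chains the sum does not depend on $i_\ell$ given the core, so there are at most $mr(rK)^{\ell-1}$. Both counts are at most $\exp\{\ell dD/(1+\eps)\}$ by \eqref{eq:apriori}. Since $dD\to\infty$, the union bound over $\ell\ge1$ tends to zero.

\paragraph*{Case (A).}
Put $U_k=JS(i_{k-1},v_k)-d\bar D$, $V_k=JS(i_k)-d\bar D$ and $\zeta=\eta Jd$. A chain is bad exactly when $\sum_k(U_k-V_k+\zeta)\ge0$. The variables $U_k$ and $V_k$ are sums of $d$ log-likelihood ratios, so
\[
\EE e^{\lambda U_k}=\EE e^{-(1-\lambda)V_k}=e^{-dC_\lambda}.
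\]
If $r\ge2$, then $dI\ge(1+\eps)N$. Since $J=O(I)$, for small $\eta$ we have $\kappa_0:=rKe^{-dI+\zeta/2}\to0$. By Markov's inequality with exponent $1/2$, a bad closed chain exists with probability at most $\sum_{\ell\ge2}\kappa_0^\ell\to0$. If $r=1$, there are no closed chains, and all open chains have length one.

For open chains, let $m\ge1$. We first choose $\lambda$, which may vary along the sequence, with
\[
dC_\lambda\ge(1+\eps/2)\Gamma_\lambda\qquad\text{and}\qquad\Gamma_\lambda\to\infty .
\]
If $M\to\infty$, the definition of $\Li$ provides one, because $\Gamma_\lambda\ge N\wedge M$. If $M$ is bounded, then eventually $r\ge2$, and $\lambda=1/2$ works because $dI\ge(1+\eps)N$.

For a level $\tau$ to be chosen, write $\sum_k(U_k-V_k+\zeta)=x+y+z$, where
\[
x=\tau-V_\ell,\qquad y=U_1+\zeta-\tau,\qquad z=\sum_{k=1}^{\ell-1}(U_{k+1}-V_k+\zeta).
\]
For a given chain these three variables are independent. The variable $x$ is indexed by $i_\ell$ alone, $y$ by $(i_0,c_1)$, and $z$ by the core. Summing over cores of all lengths, eventually
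\begin{equation}\label{eq:cores}
\sum_{\text{cores}}\EE e^{z/2}\le2r,
\end{equation}
since the sum is $1$ if $r=1$ and at most $r\sum_{\ell\ge1}\kappa_0^{\ell-1}$ otherwise. Define
\[
\alpha_x=K\,\EE e^{(1-\lambda)x}=Ke^{-dC_\lambda+(1-\lambda)\tau},\qquad
\alpha_y=m\,\EE e^{\lambda y}=me^{-dC_\lambda+\lambda(\zeta-\tau)} .
\]
The quantity
\[
\kappa=\alpha_x^{\lambda}\,\alpha_y^{1-\lambda}\,r^{\lambda\vee(1-\lambda)}=\exp\{\Gamma_\lambda-dC_\lambda+\lambda(1-\lambda)\zeta\}
\]
does not depend on $\tau$. By \eqref{eq:compare}, $\lambda(1-\lambda)\zeta\le\eta(J/I)\,dC_\lambda$. Hence $\kappa\to0$ if $\eta$ is small.

Suppose $\lambda\ge1/2$. Choose $\tau$ so that $\alpha_y=1$. Then $r\alpha_x=\kappa^{1/\lambda}\le\kappa$. If $x+y+z\ge0$, one of the following holds:
\begin{itemize}
\item $x\ge0$, and then $e^{(1-\lambda)x}\ge1$;
\item $x<0\le x+z$, and then $e^{(1-\lambda)x+z/2}\ge e^{(x+z)/2}\ge1$;
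\item $x<0<y$, and then $e^{(1-\lambda)x+\lambda y+z/2}\ge e^{(x+y+z)/2}\ge1$.
\end{itemize}
We take a union bound over $i_\ell$ for the first event, over the core and $i_\ell$ for the second, and over the whole chain for the third. By \eqref{eq:cores}, a bad open chain exists with probability at most
\[
r\alpha_x+2r\alpha_x+2r\alpha_x\alpha_y\le5\kappa .
\]

If $\lambda<1/2$, choose $\tau$ so that $\alpha_x=1$. Then $r\alpha_y=\kappa^{1/(1-\lambda)}\le\kappa$. Use the three events $y\ge0$, $\;y<0\le y+z$, and $y<0<x$. On a bad chain they imply, respectively, that $e^{\lambda y}$, $e^{\lambda y+z/2}$ and $e^{(1-\lambda)x+\lambda y+z/2}$ are at least one. Union bounds over $(i_0,c_1)$, over $i_0$ and the core, and over the whole chain give $r\alpha_y+2r\alpha_y+2r\alpha_x\alpha_y\le5\kappa$. \qed

\subsection{Proof of Corollaries~\ref{cor:clique} and~\ref{cor:gauss}}
If $p=1$, then $D=I=\log(1/q)$ and $C_\lambda=(1-\lambda)\log(1/q)$. For $m\ge1$, the infimum of $\Gamma_\lambda/(1-\lambda)$ is $\log(rm)$, approached as $\lambda\to0$. This gives the formula for cliques, and complementation gives the one for colorings.

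For Gaussian entries, $D=\mu^2/2$, $I=\mu^2/4$ and $C_\lambda=\lambda(1-\lambda)\mu^2/2$. It remains to minimize the convex function
\[
\frac{\Gamma_\lambda}{\lambda(1-\lambda)}=\max\left\{\frac{\log(rK)}{1-\lambda}+\frac{\log m}{\lambda},\ \frac{\log K}{1-\lambda}+\frac{\log(rm)}{\lambda}\right\}.
\]
The first expression is the larger for $\lambda\ge1/2$, and its minimizer lies in that range exactly when $m\ge rK$. The second is the larger for $\lambda\le1/2$, and its minimizer lies in that range exactly when $rm\le K$. Otherwise the minimum is at $\lambda=1/2$. The three minimum values are those in the definition of $\Psi$. \qed

\appendix
\section{Proof of Lemma~\ref{lem:scale}}
In the Gaussian case $f$ and $g$ are quadratic, and any $\varphi(\rho)\le\rho^2$ works. For Bernoulli laws,
\[
D(P'\|P)=\sum_{j\in\{0,1\}}P(j)\,u_j^2\,\psi(u_j),\qquad u_j=\frac{P'(j)}{P(j)}-1\ge-1,\qquad \psi(u)=\int_0^1\frac{1-v}{1+uv}\,dv,
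\]
because $u^2\psi(u)=(1+u)\log(1+u)-u$. The function $\psi$ is continuous and decreasing on $[-1,\infty)$, with $\psi(-1)=1$, $\psi(0)=1/2$ and $\psi(1)=2\log2-1>1/3$. Multiplying the argument of $f$ or $g$ by $\rho$ multiplies each $u_j$ by $\rho$. So
\[
\varphi(\rho)=\rho^2\min_{-1\le u\le0}\frac{\psi(\rho u)}{\psi(u)}
\]
has the stated properties. If $f(x)$ and $f(-x)$ are both finite, then $|u_j|\le1$, so $\psi(-u_j)\ge\psi(u_j)/3$. This proves the last claim. \qed

\section{Proof of Lemma~\ref{lem:small}}
Consider first the Bernoulli case, and let $\Delta=p-q$. If $\Delta\ge1/2$, then $|Z_e|\le2$ and $\Var Z_e\le1$. Both parts follow, with any $\delta_0<\eta/2$.

Let $\Delta<1/2$, and recall $H=(\sqrt p-\sqrt q)^2+(\sqrt{1-q}-\sqrt{1-p})^2$. Then $H\le2\Delta<1$, so $I=-2\log(1-H/2)\le2H$. Also $H\le\Delta^2/p+\Delta^2/(1-q)\le2\Delta^2/(p(1-q))$. Consequently
\[
|Z_e-\EE Z_e|\le\frac1\Delta\le\frac4I,\qquad \Var Z_e\le\frac{p(1-q)}{\Delta^2}\le\frac4I .
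\]
This gives (a). Since $e^x\le1+x+x^2e^{|x|}/2$, for $t>0$ we obtain
\[
\log\EE e^{\pm tI(Z_e-\EE Z_e)}\le2t^2e^{4t}I .
\]
This bound and (a) also hold in the Gaussian case, where $\Var Z_e=1/(4I)$. As $0\le\EE Z(F)\le\delta_0W$,
\[
\PP[|Z(F)|\ge\eta W]\le2\exp\big\{-IW\,[\,t(\eta-\delta_0)-2t^2e^{4t}\delta_0\,]\big\}.
\]
Take $t=2c_0/\eta$, and then take $\delta_0$ small. \qed

\section{Proof of Lemma~\ref{lem:tail}}
We use the following inequality of Zubkov and Serov~\cite{ZS}: for $0<p<1$ and integers $0\le j\le k$,
\[
\PP[\mathrm{Bin}(k,p)\le j]\ge\Phi\Big(\operatorname{sgn}(j-kp)\sqrt{2kD(j/k\,\|\,p)}\Big).
\]
The cases $j=0$ and $j=k$ are immediate. Exchanging successes and failures gives the corresponding bound for upper tails.

Call $\theta'$ \emph{admissible} if $k(q+\theta'(p-q))\in\{0,\dots,k\}$. In the Gaussian case every $\theta'$ is admissible. For admissible $\theta'$ and $\tau=k\theta'$, we have in both cases
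\[
a\ge\Phi\Big(-\sqrt{2kf((1-\theta')_+)}\Big),\qquad b\ge\Phi\Big(-\sqrt{2kg(\theta'_+)}\Big).
\]
Uniformly in $x\ge0$, $-\log\Phi(-\sqrt{2x})\le x+\sqrt x+O(1)\le(1+N^{-1/2})x+O(\sqrt N)$. So it suffices to find an admissible $\theta'$ with $f((1-\theta')_+)\le(1+o(1))f(1-\theta)$ and $g(\theta'_+)\le(1+o(1))g(\theta)$.

By \eqref{eq:large}, the gaps between admissible values are $o(1)$. If $\theta\le1/2$, round $\theta$ down. Then $g(\theta'_+)\le g(\theta)$, and Lemma~\ref{lem:scale} gives $f(1-\theta')\le f(1-\theta)/\varphi\big(\frac{1-\theta}{1-\theta'}\big)=(1+o(1))f(1-\theta)$. If $\theta>1/2$, round up and exchange the roles of $f$ and $g$.

For $\theta=1$, let $\eta=(k(I\wedge1))^{-1/4}\to0$. Let $\theta'$ be the least admissible value that is at least $1+\eta$, or the largest admissible value if there is none. Then $1\le\theta'\le1+o(1)$, so the two bounds still hold. In the first situation, $1-a\le4/(\eta^2k(I\wedge1))\to0$ by Chebyshev's inequality and Lemma~\ref{lem:small}(a). In the second, $a=1$. \qed

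\end{document}
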